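# Sharp Sample Size Exponents for Hypothesis Testing in Sparse Instrumental Variables Regression under Genetic Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic variants serve as instruments for deciding which of $p$ gene expressions affect a phenotype, often in data from an experimental cross. Existing theory allows the sample size $n$ to be polylogarithmic in $p$, under eigenvalue conditions that take no account of linkage. This paper studies the sample size needed when genotypes arise from meiosis on a genome of fixed length. Each gene has a fixed number $d$ of its own expression quantitative trait loci (eQTLs) and may also respond to $h\le p^{o(1)}$ shared hotspots. Errors are Gaussian and at most $s$ genes are causal.

If $s\ge(h+1)\exp\{(\log p)^{2/3}\}$, then for every placement of the eQTLs and all bounded eQTL effects, testing an effect of size $\rho\le1$ at a typical gene requires $n\ge\rho^{-2}p^{\min(1,2/d)-o(1)}$, even with a known first stage. Conversely, suppose that the eQTLs are placed at random, their effects are bounded away from zero, and $s\le p^{o(1)}$. Then a test with finite-sample error control succeeds with $n=\rho^{-2}p^{\kappa+o(1)}$, where $\kappa=\min\{1,(2-1/s)/d\}$. This matches the first bound. It is also optimal for every smaller $s$ when the loci are uniform and the effects are random signs. The main tool is an approximate version of the hypergraph Moore bound for vectors with arbitrary bounded real entries.

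## 1 Introduction

Associations between gene expression and a phenotype can be distorted by unmeasured confounders. When genotypes are recorded on the same individuals, they can be used as instrumental variables (IV). Lin, Feng and Li (2015) developed a two-stage penalized estimator for this purpose. Lu and Li (2019) added tests for single coefficients, together with procedures that control the false discovery rate (FDR) and the expected number of falsely discovered variables (FDV). The attraction of these methods is that genes may far outnumber individuals. Both papers apply them to experimental crosses, of mice and of yeast respectively.

The theory in these papers assumes that the genetically predicted expressions have a restricted eigenvalue bounded away from zero. Related conditions underlie the root-$n$ inference of Gold, Lederer and Tao (2020) and Belloni, Hansen and Newey (2022). In a cross, however, two nearby markers differ only in the few individuals with a crossover between them. For this reason a single locus can be located only to within order $1/n$ (Kong and Wright, 1994; Dupuis and Siegmund, 1999). As genes accumulate, their eQTLs crowd together, and typing more markers does not separate them. This raises a basic question: how large must a cross be before individual genes can be tested?

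Sparsity can identify an IV model that has fewer instruments than exposures (Pfister and Peters, 2022; Huang, Pfister and Bowden, 2024). Confidence sets that remain valid without identification are also available (Gautier and Tsybakov, 2018; Gautier and Rose, 2022). These results do not determine the sample size at which a valid test has power under linkage. To our knowledge, no matching bounds were known for this problem.

This paper shows that the answer is a power of $p$, and identifies the power. Let each gene have a fixed number $d$ of eQTLs outside a set of $h\le p^{o(1)}$ shared hotspots, and let at most $s$ genes be causal. For $s\ge(h+1)\exp\{(\log p)^{2/3}\}$, no choice of loci and bounded effects allows typical genes to be tested with fewer than $p^{\min(1,2/d)-o(1)}$ individuals. Randomly placed eQTLs with effects bounded away from zero attain this exponent when $s\le p^{o(1)}$. In this range of $s$, testing polynomially more genes than individuals is therefore impossible if $d\le2$ and possible if $d\ge3$. The hotspots do not change the exponent.

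The lower bound comes from a result on sparse vectors. Over a fixed finite field, any $N^{d/2+\delta}$ vectors of length $N$ with $d\ge2$ nonzero entries contain a short linear dependency (Naor and Verstraëte, 2008). Statements of this kind are called hypergraph Moore bounds; see Feige (2008), Guruswami, Kothari and Manohar (2022) and Hsieh, Kothari and Mohanty (2023). For real entries, such as eQTL effects, the statement is false when $d\ge3$. We prove that it becomes true if the dependency may have $N^{o(1)}$ terms and an error $N^{-A}$, for any fixed $A$.

Section 2 describes the model and the testing procedure, and Section 3 states the results. Section 4 draws consequences for genomic studies, and Section 5 discusses limitations. All proofs are in Section 6.

## 2 IV Model and Testing Methodology

For a vector $x$, $\|x\|_0$ counts its nonzero entries and $\|x\|_r$ is its $\ell_r$ norm. The $i$th coordinate vector is $e_i$. For a random variable $U$, $\|U\|_{L^2}=(\mathbb EU^2)^{1/2}$. Total variation distance is written $\mathrm{TV}$. Limits are taken as $p\to\infty$ unless stated otherwise. The constant $C$ may change between lines and depends only on quantities declared fixed.

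### 2.1 Sparse IV Model for an Experimental Cross

The genome $\mathcal G$ is a fixed finite union of disjoint compact intervals, the chromosomes, measured in Morgans. The genotype $Z(t)\in\{-1,1\}$ records the parental origin of position $t$ in a haploid segregant or a backcross. Under Haldane's model, $Z$ is a stationary Markov chain that changes sign at rate one, independently on each chromosome. For $t,t'$ on the same chromosome,

$$\mathbb EZ(t)Z(t')=e^{-2|t-t'|},\qquad \|Z(t)-Z(t')\|_{L^2}^2\le4|t-t'|.\tag{1}$$

The genetic component of the expression of gene $j$ is

$$D_j=\sum_{l=1}^d\gamma_{jl}Z(t_{jl})+\sum_{l=1}^h\gamma^*_{jl}Z(t^*_l),\qquad j=1,\dots,p.$$

We call $t_{j1},\dots,t_{jd}$ the *private loci* of gene $j$. They need not differ from those of other genes. The *hotspots* $t_1^*,\dots,t_h^*$ are common to all genes. The loci and their effects together form the *architecture*.

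The expression vector and the phenotype satisfy

$$X=D+\varepsilon,\qquad Y=X^\top\beta+\eta=D^\top\beta+\xi,\tag{2}$$

where $\xi=\eta+\varepsilon^\top\beta$. The errors $(\varepsilon,\xi)$ are centered, jointly normal and independent of $Z$. Correlation between $\varepsilon$ and $\eta$ represents confounding. This is the model of Lu and Li (2019), with the distribution of the instruments specified. The coefficient vector lies in

$$\mathcal B_s=\{b\in\mathbb R^p:\|b\|_0\le s,\ \|b\|_\infty\le1\}.$$

We observe $n$ independent copies of $(Z(\cdot),X,Y)$, and bold letters denote the corresponding data vectors and matrices. For a given architecture and a given law of $(\varepsilon,\xi)$, the law of the data is $P_\beta$. The hypotheses are $\mathcal H_{0i}:\beta_i=0$ for $i=1,\dots,p$.

### 2.2 Testing a Single Hypothesis Using Local Instruments

For an interval $[t-w,t+w]$ inside a chromosome, define the instrument

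$$W_{t,w}=Z(t)-\frac{Z(t-w)+Z(t+w)}{2\cosh2w}.$$

Substitution in (1) gives

$$\mathbb E\{W_{t,w}Z(t')\}=\frac{\sinh\{2(w-|t-t'|)_+\}}{\cosh2w},\qquad \mathbb EW_{t,w}^2=\tanh2w\le2w.\tag{3}$$

Thus $W_{t,w}$ is uncorrelated with every locus outside its interval. This is the property of flanking markers used in composite interval mapping (Zeng, 1993). For $w\le1/2$, the covariance in (3) lies in $[0,2w]$, and it is at least $w/2$ when $|t-t'|\le w/2$.

Let $\mathcal W$ contain all these instruments with $w$ a power of two in $[p^{-3},1/2]$ and $t\in w\mathbb Z$. Then $|\mathcal W|\le Cp^3$. With $z_\alpha=\{2\log(2|\mathcal W|/\alpha)\}^{1/2}$, set

$$\mathcal C_\alpha=\Big\{b\in\mathcal B_s:\ |\mathbf W^\top(\mathbf Y-\mathbf Xb)|\le\frac{z_\alpha}{\sqrt n}\|\mathbf W\|_2\|\mathbf Y-\mathbf Xb\|_2\ \text{ for all }W\in\mathcal W\Big\}.$$

We reject $\mathcal H_{0i}$ if no $b\in\mathcal C_\alpha$ has $b_i=0$. Inverting and projecting a moment test is classical (Anderson and Rubin, 1949; Dufour, 1997), and Gautier and Rose (2022) combine it with a sparsity bound. The ingredient specific to linkage is the family $\mathcal W$.

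### 2.3 Multiple Testing with FDR and FDV Control

For a set $R$ of rejected hypotheses, let $V=|\{i\in R:\beta_i=0\}|$. The two error criteria are

$$\mathrm{FDR}=\mathbb E\frac{V}{|R|\vee1},\qquad\mathrm{FDV}=\mathbb EV.$$

Let $R_\alpha$ be the set of all hypotheses rejected in Section 2.2. We use $R_\alpha$ for FDR level $\alpha$, and $R_{k/p}$ for FDV level $k$, where $1\le k<p$.

### 2.4 Implementation

The procedure fits no first-stage regression and does not use $d$, $h$ or the eQTL positions. It does use the bounds that define $\mathcal B_s$. Computing it involves a search over supports of size $s$, so its role is to show what is statistically attainable. We make no claim of computational efficiency.

## 3 Theoretical Results

Fix $d\ge1$ and $M\ge1$, and let $1\le s\le p$, $0\le h\le p$ and $0<\rho\le1$. The assumptions are as follows.

- **(A1)** Genotypes follow Haldane's model on $\mathcal G$.
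- **(A2)** For every $j$, $\sum_l|\gamma_{jl}|+\sum_l|\gamma^*_{jl}|\le M$.
- **(A3)** The errors are as in (2), with $\operatorname{Var}(\varepsilon_j)\le M$, $\operatorname{Var}(\xi)\le M$ and $\operatorname{Var}(\xi\mid\varepsilon)\ge1/M$.
- **(B1)** The hotspots are nonrandom. The $pd$ private loci are drawn independently, before the individuals are sampled, from densities bounded by $M$.
- **(B2)** Every private effect satisfies $|\gamma_{jl}|\ge1/M$.

Assumptions (A1)–(A3) suffice for the main lower bound. Assumptions (B1) and (B2) are used to establish power, and they allow the effects to depend on the loci in any way. There is no eigenvalue condition on $Z$ or $D$, and no sparsity condition on a precision matrix. The exponents that appear are

$$\kappa=\min\Big\{1,\frac{2-1/s}{d}\Big\},\qquad\kappa_\infty=\min\Big\{1,\frac2d\Big\}.$$

### 3.1 Error Control and Power

The first lemma shows that a sparse combination of genes involving a typical gene is correlated with some local instrument.

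**Lemma 1 (Relevance of the local instruments).** *Assume (A1), (A2), (B1) and (B2), and fix $\delta\in(0,1)$. Put $\tau=\delta/(128M^2)$ and $g=p^{-\kappa-\delta/2}/(s+h)$, and let $w$ be the power of two in $(g/8,g/4]$. There is a set $\mathcal S$ of genes, determined by the loci, such that $\mathbb E(p-|\mathcal S|)=o(p)$ and*

$$\max_{t:\,W_{t,w}\in\mathcal W}|\mathbb E(W_{t,w}D^\top u)|\ge\frac{w|u_i|}{4M(2s)^{1/\tau}}\qquad\text{whenever } i\in\mathcal S,\ \|u\|_0\le2s.\tag{4}$$

*The expectation in (4) is taken with the architecture held fixed.*

**Theorem 1 (Finite-sample error control).** *Under model (2), for every $n$, every architecture and every $\beta\in\mathcal B_s$, the probability that $R_\alpha$ contains a true null is at most $\alpha$. Hence $R_\alpha$ has $\mathrm{FDR}\le\alpha$, and $R_{k/p}$ has $\mathrm{FDV}\le k$.*

**Theorem 2 (Power).** *Assume (A1)–(A3), (B1) and (B2). Fix $\delta\in(0,1)$, let $\mathcal S$ be as in Lemma 1, and put $C_0=3+256M^2/\delta$. Suppose that $1/p\le\alpha<1$ and*

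$$n\rho^2\ge(2s+h)^{C_0}p^{\kappa+\delta}.$$

*Then, with $P_\beta$-probability tending to one uniformly over $\beta\in\mathcal B_s$ and the architecture,*

$$|b_i-\beta_i|\le\rho p^{-\delta/5}\qquad\text{for all }b\in\mathcal C_\alpha,\ i\in\mathcal S.$$

*On this event $R_\alpha$ contains every $i\in\mathcal S$ with $|\beta_i|\ge\rho$.*

When $s,h\le p^{o(1)}$, the factor $(2s+h)^{C_0}$ does not affect the exponent.

### 3.2 Lower Bounds for Single Tests, FDR and FDV

The next lemma is the main technical result. Its vectors are arbitrary, with no randomness assumed.

**Lemma 2 (Approximate Moore bound over the reals).** *Fix $d\ge1$ and $\delta,A>0$. There is a constant $C$ such that the following holds for all large $N$. Let $v_1,\dots,v_m\in\mathbb R^N$ satisfy $\|v_j\|_0\le d$ and $\|v_j\|_1\le1$, where $m\ge N^{\max(1,d/2)+\delta}$. Then some $b\in\mathbb R^m$ satisfies*

$$\|b\|_\infty=1,\qquad\|b\|_0\le\exp\{C\sqrt{\log N\log\log N}\},\qquad\Big\|\sum_jb_jv_j\Big\|_1\le N^{-A}.$$

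The lemma implies that, in a cross that is too small, a typical set of causal genes can be imitated by a disjoint set of genes.

**Theorem 3 (Lower bound for every architecture).** *Assume (A1)–(A3), and fix $\delta\in(0,1/d)$. Let $h\le p^{o(1)}$ and $1\le m\le p^{o(1)}$. Suppose that one of the following holds:*

- *(a) $s\ge m(d+h)$ and $n\rho^2\le p^{1/d-\delta}$;*
- *(b) $s\ge m(h+1)\exp\{(\log p)^{2/3}\}$ and $n\rho^2\le p^{\kappa_\infty-\delta}$.*

*Then, uniformly over architectures, all but an $o(1)$ fraction of the sets $I$ of $m$ genes have the following property. For every $\beta$ supported in $I$ with $\|\beta\|_1\le\rho$, there is a $\beta'\in\mathcal B_s$ that vanishes on $I$ and satisfies $\mathrm{TV}(P_\beta,P_{\beta'})\le p^{-\delta/5}$.*

*For such $I$ and $\beta$, procedures that are valid throughout $\mathcal B_s$ obey the following bounds under $P_\beta$.*

1. *A level-$\alpha$ test of $\mathcal H_{0i}$, $i\in I$, has power at most $\alpha+o(1)$.*
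2. *A procedure with $\mathrm{FDR}\le\alpha$ makes any rejection with probability at most $2\alpha+o(1)$.*
3. *A procedure with $\mathrm{FDV}\le k$ makes at most $k+o(1)$ true discoveries in expectation.*

The procedures in this theorem may know the architecture and the law of $(\varepsilon,\xi)$. With $m=1$, the bound already applies to the simplest alternative, $\beta=\rho e_i$. The next result shows that the dependence of $\kappa$ on $s$ in Theorem 2 cannot be improved.

**Theorem 4 (Lower bound for every sparsity level).** *Assume (A1) and (A3). Let the private loci be uniform on $\mathcal G$ and the private effects be uniform on $\{-1,1\}$, all independently, and let the hotspot effects be zero. Fix $\delta\in(0,1/d)$ and suppose that $n\rho^2\le p^{\kappa-\delta}$. For each gene $i$, with probability tending to one over the architecture, there are $\beta,\beta'\in\mathcal B_s$ with $\beta_i=\rho$, $\beta_i'=0$ and $\mathrm{TV}(P_\beta,P_{\beta'})\le p^{-\delta/5}$.*

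Since $\kappa-\kappa_\infty\to0$ when $s\to\infty$, Theorems 1–4 combine as follows.

**Corollary 1 (Sharp exponent).** *Let $s,h\le p^{o(1)}$, and fix $\alpha\in(0,1)$ and $\delta>0$. Assume either*

- *the model of Theorem 4, or*
- *(A1)–(A3), (B1), (B2) and $s\ge(h+1)\exp\{(\log p)^{2/3}\}$.*

*With probability tending to one over the architecture, the following holds for all but $o(p)$ genes $i$, with power measured in the worst case over $\{\beta\in\mathcal B_s:|\beta_i|\ge\rho\}$. If $n\rho^2\ge p^{\kappa+\delta}$, the test of Section 2.2 has level $\alpha$ and power $1-o(1)$. If $n\rho^2\le p^{\kappa-\delta}$, every level-$\alpha$ test has power at most $\alpha+o(1)$.*

### 3.3 Identification without Testability

Lemma 2 also applies to instruments unrelated to genetics. It shows that identification through sparsity can hold where no polynomial sample size gives power.

**Theorem 5 (General instruments).** *In (2), let $D=\Gamma^\top Z$, where $Z\in\mathbb R^q$ has $\mathbb EZ_l^2\le1$ for all $l$. Suppose that each column of $\Gamma$ has at most $d\ge3$ nonzero entries and $\ell_1$ norm at most $M$. Assume (A3), fix $\delta,A>0$, and let $q\to\infty$.*

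*(a) Suppose that $p\ge q^{d/2+\delta}$, $s\ge\exp\{(\log q)^{2/3}\}$ and $n\le q^A$. For every $\Gamma$ and all but $o(p)$ indices $i$, every level-$\alpha$ test of $\mathcal H_{0i}$ on $\mathcal B_s$ has power at most $\alpha+o(1)$ at $\beta=e_i$.*

*(b) Suppose that $p\le q^{d-1-\delta}$, $s\le q^{o(1)}$ and $\mathbb EZZ^\top$ is nonsingular. Let the column supports of $\Gamma$ be independent uniform $d$-subsets, and let the nonzero entries have a joint density given the supports. With probability tending to one, $\beta$ is identified throughout $\mathcal B_s$.*

Because $d/2<d-1$, both conclusions can hold at once.

## 4 Consequences for Genomic Studies

**Eigenvalue conditions.** Take $h=0$ and write $\Sigma_D=\mathbb EDD^\top$. For all but $o(p)$ genes $i$, the proof of Theorem 3(a) produces a vector $b$ with $b_i=1$, $\|b\|_0\le d+1$ and $b^\top\Sigma_Db\le p^{-1/d+\delta}$. The smallest $(d+1)$-sparse eigenvalue of $\Sigma_D$ therefore tends to zero. If $\Sigma_D$ is invertible, the Cauchy–Schwarz inequality gives $(\Sigma_D^{-1})_{ii}\ge p^{1/d-\delta}$. So condition (C1) of Lu and Li (2019), which bounds these entries, cannot hold as $p$ grows in a cross with a fixed genome and a bounded number of eQTLs per gene.

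**Hotspots.** In yeast, most distant eQTLs fall in a limited number of hotspots (Albert et al., 2018). Hotspots can make every first-stage regression strong. Yet if each gene has only one further eQTL, $h\le p^{o(1)}$ and $s\ge h+1$, Theorem 3(a) still requires $n\ge p^{1-o(1)}$. A strong first stage is therefore not enough to make individual genes testable.

**Other designs.** The proof of Theorem 3 uses (A1) only through boundedness of $Z$ and the inequality $\|Z(t)-Z(t')\|_{L^2}^2\le C|t-t'|$ within chromosomes. A recombination probability never exceeds the map distance. Hence Theorem 3 also holds under crossover interference, and for an intercross with additive genotype coding.

## 5 Discussion

In the settings of Corollary 1, the sample size exponent is determined by the number of private eQTLs per gene and the sparsity. Informally, a cross resolves about $n\rho^2$ segments of the genome. For large $s$ and $d\ge2$, that many segments can distinguish about $(n\rho^2)^{d/2}$ genes.

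Several questions remain open. When $s$ grows as a fixed power of $p$, both bounds remain valid but do not match. For a general architecture and $s$ between the thresholds of Theorem 3(a) and 3(b), we prove only the lower exponent $1/d$. The results keep $d$ and the genome fixed and ignore factors $p^{o(1)}$, so they do not give numerical sample sizes, and we report no data analysis. We also do not know whether a polynomial-time test attains the exponent when $s$ grows.

## 6 Supplemental Materials: Proofs

### 6.1 Proof of Lemma 1

The argument is related to the use of expander graphs in sparse recovery (Berinde et al., 2008). Here only a small fraction of the loci can be guaranteed to be isolated, and the effects are unequal.

Let $F$ be the set of hotspots and chromosome ends. For a set $S$ of genes, call one of its private loci *isolated in $S$* if it is at distance more than $g$ from $F$ and from all other private loci of $S$.

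To an isolated locus $t_0$, attach $W_{t,w}$, where $t$ is a point of $w\mathbb Z$ nearest to $t_0$. Its interval lies within $3w/2<g/2$ of $t_0$. So it lies inside a chromosome and contains no hotspot and no other private locus of $S$. Different isolated loci have disjoint intervals. For large $p$ we have $w\ge p^{-3}$, so these instruments belong to $\mathcal W$.

If $d=1$, then $\kappa=1$. Let $\mathcal S$ contain the genes whose locus is isolated in $\{1,\dots,p\}$. A given gene fails with probability at most $2Mg(p+|F|)=o(1)$. For $i\in\mathcal S$, the attached instrument satisfies $|\mathbb E(WD^\top u)|\ge w|u_i|/(2M)$ by (3), which gives (4).

Now let $d\ge2$, so that $\kappa d/2=1-1/(2s)$. Put $\lambda=\delta/8$. Let $\mathcal S$ contain the genes $i$ such that every $S\ni i$ with $|S|\le2s$ has at least $\lambda|S|$ isolated loci.

*Step 1: most genes belong to $\mathcal S$.* Fix $S$ with $|S|=m\le2s$, and reveal its $md$ loci in order. Call a locus a *hit* if it is within $2g$ of $F$ or of an earlier locus. For large $p$, each locus is a hit with conditional probability at most

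$$4Mg(2sd+|F|)\le p^{-\kappa-\delta/4}.$$

Loci that are not hits are more than $2g$ from each other and from $F$. So a locus that is neither a hit nor isolated has a hit within distance $g$, and no hit is that close to two such loci. The number of non-isolated loci is therefore at most twice the number of hits.

If fewer than $\lambda m$ loci are isolated, there are at least $m(d-\lambda)/2$ hits. The number of sets $S\ni i$ of size $m$ is at most $p^{m-1}\le p^{m\kappa d/2}$. Hence

$$\Pr(i\notin\mathcal S)\le\sum_{m\ge1}\big\{2^dp^{\kappa d/2-(\kappa+\delta/4)(d-\lambda)/2}\big\}^m\le\sum_{m\ge1}(2^dp^{-\delta/16})^m=o(1).$$

*Step 2: choice of a level set.* Let $i\in\mathcal S$ and $u_i\ne0$. For $y>0$ put $S_y=\{j:|u_j|\ge y\}$. Choose $x\in(0,|u_i|]$ to maximize $x^\tau|S_x|$, and write $S=S_x$. Then $i\in S$ and $|S|\le2s$. Comparison with the value at $|u_i|$ gives $x\ge|u_i|(2s)^{-1/\tau}$. For $y<x$ we have $|S_y|\le|S|(x/y)^\tau$, so

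$$\sum_{j\notin S}|u_j|=\int_0^x(|S_y|-|S|)\,dy\le\frac{\tau}{1-\tau}x|S|\le2\tau x|S|.$$

*Step 3: averaging.* Let $W_1,\dots,W_J$ be the instruments attached to the isolated loci of $S$, so that $J\ge\lambda|S|$. By (3), each isolated locus contributes at least $wx/(2M)$ in absolute value to the covariance of its instrument with $D^\top u$. Since the intervals are disjoint, a gene $j\notin S$ contributes at most $2wM|u_j|$ to all $J$ covariances together. Using $\tau=\lambda/(16M^2)$,

$$\sum_{a=1}^J|\mathbb E(W_aD^\top u)|\ge\frac{Jwx}{2M}-4\tau Mwx|S|\ge\frac{Jwx}{4M}.$$

One of the terms is at least $wx/(4M)$, which proves (4). ∎

### 6.2 Proofs of Theorems 1 and 2

*Theorem 1.* If $\operatorname{Var}(\eta)=0$, then $\beta\in\mathcal C_\alpha$ almost surely. Otherwise the direction $U$ of $\mathbf Y-\mathbf X\beta$ is uniform on the unit sphere and independent of the genotypes. For a unit vector $a$, $\Pr(|a^\top U|>x)\le2e^{-nx^2/2}$ (Ball, 1997, Lemma 2.2). A union bound over $\mathcal W$ gives $P_\beta(\beta\notin\mathcal C_\alpha)\le\alpha$. No true null is rejected when $\beta\in\mathcal C_\alpha$. The FDR and FDV bounds follow from $V/(|R|\vee1)\le1$ and $V\le p$. ∎

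*Theorem 2.* Take $w$ and $\tau$ from Lemma 1. Since $C_0=3+2/\tau$, the sample size condition gives

$$nw\ge\rho^{-2}(2s)^{2+2/\tau}p^{\delta/2}/8.\tag{5}$$

In particular $nw/\log p\to\infty$. Put $B=(nw\log p)^{1/2}$. With probability tending to one, the following hold for all $j$ and all $W\in\mathcal W$ at scale $w$:

$$\|\mathbf W\|_2^2\le4nw,\qquad|\mathbf W^\top\mathbf D_j-n\mathbb E(WD_j)|\le CB,$$

$$|\mathbf W^\top\boldsymbol\varepsilon_j|+|\mathbf W^\top\boldsymbol\xi|\le CB,\qquad\|\boldsymbol\varepsilon_j\|_2+\|\boldsymbol\xi\|_2\le C\sqrt n.$$

The first line follows from Bernstein's inequality, because $|W|\le2$, $\mathbb EW^2\le2w$ and $|D_j|\le M$. The second follows from normal and chi-squared tail bounds conditional on the genotypes. The union bound covers at most $Cp^4$ events and is uniform in the parameters.

On this event, let $b\in\mathcal C_\alpha$ and $u=\beta-b$. Then

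$$\mathbf Y-\mathbf Xb=\mathbf Du+\boldsymbol\xi-\sum_jb_j\boldsymbol\varepsilon_j,$$

with $\|u\|_0\le2s$, $\|u\|_1\le2s$ and $\|b\|_1\le s$. Hence $\|\mathbf Y-\mathbf Xb\|_2\le Cs\sqrt n$. As $z_\alpha\le C\sqrt{\log p}$, the definition of $\mathcal C_\alpha$ gives $|\mathbf W^\top(\mathbf Y-\mathbf Xb)|\le CsB$. The bounds above then give $n|\mathbb E(WD^\top u)|\le CsB$. By (4) and (5), for $i\in\mathcal S$ and large $p$,

$$|u_i|\le C(2s)^{1+1/\tau}\sqrt{\frac{\log p}{nw}}\le C\rho p^{-\delta/4}\sqrt{\log p}\le\rho p^{-\delta/5}.\qquad∎$$

### 6.3 An Auxiliary Lemma on Graphs

Lemma 2 is deduced from the following statement. The notation of this subsection is local.

**Lemma 3.** *Fix $r\ge1$ and $\delta,A>0$, and let $P$ be large. Consider a bipartite multigraph with $\nu_0\ge1$ vertices and between $\Delta\nu_0P^\delta$ and $P$ edges, where $\Delta\ge1$. The edges are colored so that no vertex meets more than $\Delta$ edges of one color.*

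*Each vertex $u$ has a subspace $V_u$, of dimension at most $r$, of a common normed space. Each edge $e=uu'$ carries vectors $x_{e,u}\in V_u$ and $x_{e,u'}\in V_{u'}$ of norm at most one. Put $v_e=x_{e,u}+x_{e,u'}$.*

*Then there are coefficients $c_e$, at most $\exp\{C\sqrt{\log P\log\log P}\}$ of them nonzero, with $\|\sum_ec_ev_e\|\le P^{-A}$. Moreover, some edge has coefficient one and is the only edge of its color with a nonzero coefficient.*

Rounding the vectors directly to precision $P^{-A}$ would cost a power of $P$. Instead we round coarsely, express the rounding errors through other edges, and repeat.

*Proof.* Put $L=\log P$ and

$$\theta=e^{-\sqrt{L\log L}},\quad K=\big\lceil2(A+1)\sqrt{L/\log L}\,\big\rceil,\quad T=\lceil(5/\theta)^r\rceil,\quad\ell=\lceil L^2\rceil.$$

For large $P$,

$$\{(\ell+1)\theta\}^K\le\theta^{K/2}\le P^{-A-1},\qquad\{1+1/(4K)\}^\ell>P.\tag{6}$$

*Step 1: a subgraph with no small dense part.* Choose a nonempty vertex set that maximizes the number of edges it spans divided by its size to the power $1+\delta/2$. Let $\nu$ be its size and $E_0$ its edge set, and discard the rest of the graph. Comparison with the whole graph, for which $\nu_0\le P$, gives

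$$|E_0|\ge\Delta\nu P^{\delta/2}.\tag{7}$$

By maximality, any $j$ vertices span at most $|E_0|(j/\nu)^{1+\delta/2}$ edges.

*Step 2: nested edge sets.* We construct $E_0\supset E_1\supset\dots\supset E_K$. Suppose that $E_{k-1}$ is given. At a vertex $u$ that meets it, let $B_u$ be the convex hull of the vectors $\pm x_{e,u}$ with $e\in E_{k-1}$. By the usual volume bound, $B_u$ is covered by $T$ translates of $(\theta/2)B_u$. So the edges of $E_{k-1}$ at $u$ can be divided into at most $T$ classes, within each of which

$$x_{e,u}-x_{e',u}\in\theta B_u.\tag{8}$$

Split $u$ into one *node* for each class. This gives a graph with edge set $E_{k-1}$ and at most $\nu T$ nodes.

We divide this graph into clusters by ball growing (Awerbuch, 1985). Pick a node of positive degree as a center. Let $a_t$ count the edges with both ends within distance $t$ of it. Since $a_1\ge1$ and $a_t\le P$, (6) gives some $1\le t\le\ell$ with $a_{t+1}\le\{1+1/(4K)\}a_t$. Declare the ball of radius $t$ a cluster. At most $a_t/(4K)$ edges leave it. Remove the ball and all edges that meet it, and repeat in the remaining graph until no edge is left. In total, at most $|E_0|/(4K)$ edges lie inside no cluster.

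Put $\sigma=(4KT)^{-2/\delta}$. Call a cluster small if it has at most $\sigma\nu$ nodes, and large otherwise. A small cluster with $j$ nodes lies over at most $j$ vertices, so by Step 1 it contains at most $|E_0|\sigma^{\delta/2}j/\nu$ edges. The small clusters together contain at most $|E_0|\sigma^{\delta/2}T=|E_0|/(4K)$ edges.

Let $E_k$ consist of the edges inside large clusters. Each round loses at most $|E_0|/(2K)$ edges, so $|E_K|\ge|E_0|/2$.

Each round has at most $T/\sigma$ large clusters. For each of them, fix an edge $f$ at its center, and call $x_{f,u}$ its *anchor*, where $u$ is the vertex under the center. Let $\mathcal A$ be the span of the anchors from all rounds. Then $\dim\mathcal A\le KT/\sigma$.

*Step 3: moving a vector to the anchors.* Let $e\in E_k$ have an end $u$. From the corresponding node, follow a path $f_1,\dots,f_t$ with $0\le t\le\ell$ to the center of its cluster. Let $u_0=u,u_1,\dots,u_t$ be the underlying vertices. Put $f_0=e$, and let $f_{t+1}$ be the edge that defines the anchor. By (8),

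$$\zeta_a=x_{f_a,u_a}-x_{f_{a+1},u_a}\in\theta B_{u_a},\qquad0\le a\le t.$$

Telescoping gives

$$x_{e,u}=\sum_{a=1}^t(-1)^{a-1}v_{f_a}+(-1)^tx_{f_{t+1},u_t}+\sum_{a=0}^t(-1)^a\zeta_a.\tag{9}$$

The middle term lies in $\mathcal A$. By Carathéodory's theorem, the last sum is a combination of at most $H=(\ell+1)(r+1)$ vectors $x_{e',u'}$ with $e'\in E_{k-1}$. The absolute values of its coefficients sum to at most $(\ell+1)\theta$.

Start with $k=K$ and apply (9) to these remainder vectors in turn, for $k=K-1,\dots,1$. The number of edge vectors used is at most $\ell(1+H+\dots+H^{K-1})\le H^K$. By (6), each $x_{e,u}$ with $e\in E_K$ is thus the sum of a combination of at most $H^K$ vectors $v_f$, an element of $\mathcal A$, and an error of norm at most $P^{-A-1}$.

At each vertex $u$, choose from $\{x_{e,u}:e\in E_K\}$ a basis of their span with maximal volume. By Cramer's rule, each of these vectors has coordinates in $[-1,1]$ in that basis. Let $F_u$ be the set of edges used in the expansions of the basis vectors, so that $|F_u|\le rH^K$. For every $e=uu'\in E_K$ we obtain coefficients $c_{ef}$ and a vector $y_e\in\mathcal A$ with

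$$\Big\|v_e-\sum_{f\in F_u\cup F_{u'}}c_{ef}v_f-y_e\Big\|\le2rP^{-A-1}.\tag{10}$$

*Step 4: a nontrivial relation.* Put $Q=\dim\mathcal A+1$. Both $Q$ and $H^K$ are at most $\exp(C\sqrt{L\log L})=P^{o(1)}$. Draw $e_1,\dots,e_Q$ independently and uniformly from $E_K$. For $e=uu'$, write $F(e)=F_u\cup F_{u'}$.

At a vertex $u$, at most $\Delta rH^K$ edges have a color that occurs in $F_u$. By (7), the color of $e_a$ therefore occurs in $F(e_a)$ with probability at most $2rH^KP^{-\delta/2}$.

Each color has at most $\Delta\nu$ edges. So for $a\ne a'$, the color of $e_a$ occurs in $\{e_{a'}\}\cup F(e_{a'})$ with probability at most $2(2rH^K+1)P^{-\delta/2}$.

The sum of all these probabilities tends to zero. Fix a draw for which none of the events occurs. The vectors $y_{e_1},\dots,y_{e_Q}$ are linearly dependent, so $\sum_a\lambda_ay_{e_a}=0$ with all $|\lambda_a|\le1$ and some $\lambda_a=1$. Combine the relations (10) with these weights. The result involves at most $Q(2rH^K+1)$ edges and has norm at most $2rQP^{-A-1}\le P^{-A}$. The edge $e_a$ with $\lambda_a=1$ has coefficient one, and no other edge in the relation has its color. ∎

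### 6.4 Proof of Lemma 2

The case $d=1$ is contained in the case $d=2$. So assume $d\ge2$, and without loss of generality $\delta\le1/2$ and $m=\lceil N^{d/2+\delta}\rceil$. For each $j$, fix an ordered $d$-tuple of distinct coordinates that contains the support of $v_j$.

We apply Lemma 3 in $(\mathbb R^N,\|\cdot\|_1)$ with $P=N^{2d}$ and $r=d$, taking each $V_u$ to be a coordinate subspace. In each case below, the graph has at most $m^2\le P$ edges, and for large $N$ at least $\Delta\nu_0N^{\delta/4}=\Delta\nu_0P^{\delta/(8d)}$ edges. It suffices to obtain a relation among the $v_j$ with some coefficient of size at least $1/2$. Dividing by the largest coefficient then leaves an error of at most $2P^{-A}\le N^{-A}$.

*Even $d=2a$.* Split the tuple of $j$ into halves $U_j$ and $U_j'$. Regard $j$ as an edge from the left vertex $U_j$ to the right vertex $U_j'$, carrying the two restrictions of $v_j$. Give each edge its own color. Then $\Delta=1$, $\nu_0\le2N^a$, and there are at least $N^{a+\delta}$ edges.

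*Odd $d=2a+1$.* Write the tuple as $(U_j,c_j,U_j')$, where $c_j$ is a single coordinate. Call a value of $(U_j,c_j)$, or of $(c_j,U_j')$, *frequent* if more than $N^{\delta/2}$ indices share it.

Suppose that at least $m/3$ indices have $(U_j,c_j)$ frequent. Use these indices as edges from $(U_j,c_j)$ to $U_j'$, each with its own color. Then $\Delta=1$ and

$$\nu_0\le mN^{-\delta/2}+N^a\le2mN^{-\delta/2},$$

so Lemma 3 applies. The same argument works if at least $m/3$ indices have $(c_j,U_j')$ frequent.

Otherwise there is a set $J$ of at least $m/3$ indices for which neither value is frequent. We pair indices through their middle coordinate, a device used for odd $d$ in the finite-field Moore bounds. For each ordered pair $j\ne j'$ in $J$ with $c_j=c_{j'}=c$, choose $\omega,\omega'$ with $\max(|\omega|,|\omega'|)=1/2$ such that $\omega v_j+\omega'v_{j'}$ vanishes at $c$. Form an edge of color $c$ from $(U_j,U_{j'})$ to $(U_j',U_{j'}')$, carrying the vectors

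$$\omega v_j|_{U_j}+\omega'v_{j'}|_{U_{j'}}\quad\text{and}\quad\omega v_j|_{U_j'}+\omega'v_{j'}|_{U_{j'}'}.$$

These have norm at most one, and their sum is $\omega v_j+\omega'v_{j'}$.

There are at most $2N^{2a}$ vertices. By the Cauchy–Schwarz inequality, the number of edges is at least $|J|^2/N-|J|\ge N^{2a+2\delta}/10$. Since no value is frequent, a vertex meets at most $\Delta=N^\delta$ edges of one color.

Lemma 3 gives a relation in which some edge $(j,j')$ has coefficient one and is alone in its color. The indices $j$ and $j'$ occur only in edges of that color. When the relation is expanded in the original vectors, their coefficients are therefore $\omega$ and $\omega'$, one of which has size $1/2$. The expansion at most doubles the number of terms. ∎

### 6.5 Proof of Theorem 3

The law of $(Z,X)$ does not depend on $\beta$. Given $(Z,X)$, the variable $Y$ is normal with mean $D^\top\beta+\mathbb E(\xi\mid\varepsilon)$ and a variance that is at least $1/M$ and free of $\beta$. Pinsker's inequality gives

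$$\mathrm{TV}(P_\beta,P_{\beta'})\le\sqrt{nM}\,\|D^\top(\beta-\beta')\|_{L^2}.\tag{11}$$

In case (a), put $N=\lceil p^{1/d-\delta/2}\rceil$ and $s_*=d+h+1$. In case (b), put $N=\lceil p^{\kappa_\infty-\delta/2}\rceil$ and $s_*=(h+1)\exp\{(\log p)^{2/3}\}$. In both cases $s_*\le p^{o(1)}$ and $n\rho^2/N\le p^{-\delta/2}$.

Partition $\mathcal G$ into $N$ intervals of length at most $C/N$. Let $v_j\in\mathbb R^N$ record, for each interval, the sum of the private effects of gene $j$ in it, divided by $M$. Then $\|v_j\|_0\le d$ and $\|v_j\|_1\le1$. Let $\gamma_j^*\in\mathbb R^h$ be the vector of hotspot effects of gene $j$.

Call gene $i$ *replaceable* if some $b=b^{(i)}\in\mathbb R^p$ satisfies

$$b_i=\|b\|_\infty=1,\quad\|b\|_0\le s_*,\quad\sum_jb_j\gamma_j^*=0,\quad\Big\|\sum_jb_jv_j\Big\|_1\le\frac{h+1}{N}.\tag{12}$$

Moving every private locus to the midpoint of its interval and using (1), we obtain

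$$\|D^\top b^{(i)}\|_{L^2}\le M\frac{h+1}{N}+CMs_*N^{-1/2}\le Cs_*N^{-1/2}.\tag{13}$$

We claim that at most $p^{1-\delta/4+o(1)}$ genes are not replaceable.

In case (a), suppose that more than $(d+h)N^d$ genes are not replaceable. Then $d+h+1$ of them have the same $d$-tuple of intervals. Their vectors $(v_j,\gamma_j^*)$ lie in a space of dimension at most $d+h$, so they are linearly dependent. Dividing the dependency by a coefficient of largest size shows that one of these genes is replaceable, a contradiction. Finally, $(d+h)N^d\le p^{1-d\delta/2+o(1)}$.

In case (b), suppose that more than $N^{1/\kappa_\infty+\delta/4}+s_*$ genes are not replaceable. Apply Lemma 2 to them with $A=1$ and with $\delta/4$ in place of $\delta$. Do this $h+1$ times, each time removing the genes just used. For large $p$ this gives $h+1$ vectors of supremum norm one, with disjoint supports of size at most $\exp\{(\log p)^{2/3}\}$.

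Their $h+1$ combined hotspot effects are linearly dependent in $\mathbb R^h$. So some combination of the vectors, with largest coefficient of size one, has zero hotspot effect. The supports are disjoint, so this combination has supremum norm one. Up to sign, it satisfies (12) for one of the genes, a contradiction. The claim follows because $(\kappa_\infty-\delta/2)(1/\kappa_\infty+\delta/4)\le1-\delta/4$.

Now draw $I$ uniformly among the sets of $m$ genes. With probability at least

$$1-mp^{-\delta/4+o(1)}-m^2s_*/(p-1)=1-o(1),$$

every $i\in I$ is replaceable and the support of $b^{(i)}$ meets $I$ only at $i$. For such $I$, define

$$\beta'=\beta-\sum_{i\in I}\beta_ib^{(i)}.$$

This vector vanishes on $I$, has at most $m(s_*-1)\le s$ nonzero entries, and satisfies $\|\beta'\|_\infty\le\|\beta\|_1\le1$. By (11) and (13), for large $p$,

$$\mathrm{TV}(P_\beta,P_{\beta'})\le Cs_*(n\rho^2/N)^{1/2}\le p^{-\delta/5}.$$

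All genes in $I$ are null under $\beta'$. This gives conclusion 1. It also gives $\mathbb E_\beta|R\cap I|\le k+mp^{-\delta/5}$, which is conclusion 3. For conclusion 2, write

$$P_\beta(R\ne\emptyset)=\mathbb E_\beta\frac{|R\setminus I|}{|R|\vee1}+\mathbb E_\beta\frac{|R\cap I|}{|R|\vee1}.$$

The first term is at most the FDR under $\beta$. The second is at most the FDR under $\beta'$ plus $p^{-\delta/5}$. ∎

### 6.6 Proof of Theorem 4

We use a second moment count of rooted subgraphs, in the manner of Spencer (1990). Put $s_0=1$ if $d=1$, and $s_0=\min(s,\lceil4/\delta\rceil)$ otherwise. Then $s_0$ is bounded, and $\kappa_0=(2-1/s_0)/d$ satisfies $\kappa_0\ge\kappa-\delta/4$.

Define a $d$-regular multigraph on $\mathbb Z/(2s_0)$ as follows. For each $a$, add $\lfloor d/2\rfloor$ edges from $a$ to $a+1$. If $d$ is odd, also add one edge between each antipodal pair.

At least $d$ edges leave any nonempty proper vertex set. Indeed, an arc is left by $2\lfloor d/2\rfloor$ cycle edges. For odd $d$ it is also left by an antipodal edge, because a proper arc is not invariant under the half-turn. Any other set is left by at least $4\lfloor d/2\rfloor\ge d$ edges, and there are no such sets when $d=1$.

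Let $e(U)$ count the edges inside a nonempty vertex set $U$. It follows that $e(U)\le d(|U|-1)/2$ for proper $U$, while the full set has $s_0d$ edges. In both cases

$$e(U)\le(|U|-1)/\kappa_0.\tag{14}$$

Pack the chromosomes with as many disjoint intervals of length $\ell_0=p^{-\kappa_0+\delta/4}$ as possible. Let $N$ be their number and $\pi$ the probability of each, so that $N\pi\to1$. Say that two private loci *match* if they lie in the same interval and have opposite effects. This has probability $\mu=N\pi^2/2$, which is of order $\ell_0$. One given locus matches two other given loci with probability $N\pi^3/4=(1+o(1))\mu^2$.

Assign gene $i$ to vertex $0$. Assign to the other vertices disjoint groups of $p'=\lfloor(p-1)/(2s_0-1)\rfloor$ of the remaining genes. At each vertex, number the incident edges $1,\dots,d$ and associate them with the $d$ private loci of a gene. Let $J$ count the ways to select one gene from each group so that the two loci associated with every edge match.

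Different edges involve different loci, so $\mathbb EJ=(p')^{2s_0-1}\mu^{s_0d}$. Two selections that agree exactly on $U\ni0$ both succeed with probability $(1+o(1))\mu^{2s_0d-e(U)}$. Therefore

$$\frac{\mathbb EJ^2}{(\mathbb EJ)^2}\le(1+o(1))\sum_{U\ni0}(p')^{-(|U|-1)}\mu^{-e(U)}.$$

The term $U=\{0\}$ equals one. By (14), every other term is at most $Cp^{-\delta(|U|-1)/(4\kappa_0)}=o(1)$. Hence $\Pr(J>0)\to1$.

When $J>0$, there is a set $S\ni i$ of $2s_0$ genes whose private loci match in pairs. By (1), $\|\sum_{j\in S}D_j\|_{L^2}\le2s_0d\sqrt{\ell_0}$. Split $S$ into halves $S_1\ni i$ and $S_2$, and take $\beta=\rho\mathbf 1_{S_1}$ and $\beta'=-\rho\mathbf 1_{S_2}$. Both lie in $\mathcal B_s$, and for large $p$, (11) gives

$$\mathrm{TV}(P_\beta,P_{\beta'})\le C(n\rho^2\ell_0)^{1/2}\le Cp^{-\delta/4}\le p^{-\delta/5}.\qquad∎$$

### 6.7 Proof of Theorem 5

(a) Consider the indices $i$ for which there is no $b$ with $b_i=\|b\|_\infty=1$, $\|b\|_0\le s$ and $\|\Gamma b\|_1\le Mq^{-A}$. Lemma 2, applied to the corresponding columns of $\Gamma/M$, shows that for large $q$ there are fewer than $q^{d/2+\delta/2}=o(p)$ of them. For any other $i$, the vector $\beta'=e_i-b$ lies in $\mathcal B_s$ and has $\beta_i'=0$. Since $\|D^\top b\|_{L^2}\le\|\Gamma b\|_1$, inequality (11) gives $\mathrm{TV}(P_{e_i},P_{\beta'})\le Cq^{-A/2}$.

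(b) The probability that some $m\le2s$ columns are supported within fewer than $m$ rows is at most

$$\sum_{m=1}^{2s}p^mq^m(m/q)^{dm}\le\sum_{m\ge1}\{q^{-\delta}(2s)^d\}^m=o(1).$$

Outside this event, Hall's theorem matches every set of at most $2s$ columns to distinct rows in their supports. The corresponding minor is a nonzero polynomial in the entries, so it is nonzero almost surely. Hence $\beta\mapsto\Gamma\beta$ is injective on $\mathcal B_s$. Both $\Gamma=(\mathbb EZZ^\top)^{-1}\mathbb EZX^\top$ and $\Gamma\beta=(\mathbb EZZ^\top)^{-1}\mathbb EZY$ are determined by the law of the data, so $\beta$ is identified. ∎
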